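# The Generalization Limit of One Euler Step in Empirical Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact flow of the empirical velocity field returns the training set. Stopping it early and finishing with one Euler step produces new points near the data manifold. We ask how close this generator can come to the data distribution. Let $n$ training points be drawn from a $d$-dimensional (Ahlfors regular) target. For every prior, every stopping time and every coupling rule on minibatches of size $k$, all fixed before the data are drawn, we prove that the expected Wasserstein-1 error is at least
$$c\,\min\{n^{-2/(d+2)},\;k^{-2/d}\}.$$
This holds for each target separately, even if the designer knows the target, and $c$ does not depend on the ambient dimension. For a positive $C^2$ density on a smooth closed manifold, the bound is sharp up to constants in two ranges. If $d\ge3$ and $k\le n^{d/(d+2)}$, the Gaussian prior with independent coupling attains it. If $d\ge5$ and $k$ is larger, a target-dependent minibatch coupling attains it. Multi-step solvers are not covered.

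## 1 Introduction

Anonymous, in *Flow Matching Generalizes Through Discretization Bias*, proposes that flow models owe their new samples to numerical error. That paper's theory concerns a generator called *Euler-1*, which draws from the exact flow of the Empirical Velocity Field (EVF) at time $t$ and takes one Euler step to time 1. Its projection theorem places the output within $O((1-t)^2)$ of the data manifold for any compactly supported prior. Its diversity theorem gives a condition under which the projected output reaches a given point of the manifold.

Neither theorem says how well the data *distribution* is learned, and both leave much room for design. The prior acts as a smoothing kernel. It could be asymmetric, heavy-tailed, highly irregular, or tuned to the target and the sample size. Noise and data could also be paired by minibatch optimal transport or by any other rule. Since the output law is a nonlinear function of the empirical measure, one might hope that some choice makes this nonlinearity cancel the sampling noise.

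We show that no such choice exists unless the batches are very large. Our contributions are as follows.

1. **A lower bound for all priors and couplings.** For an Ahlfors regular target, every Euler-1 generator fixed in advance, with batch size $k$, has expected $W_1$ error at least $c\min\{n^{-2/(d+2)},k^{-2/d}\}$. The same holds for posterior-mean denoising under any corruption of the batch (Theorems 1 and 2).
2. **A trade-off between projection and diversity.** For such targets supported in a sphere, fidelity $h^2$ forces an error of order $h^{1-d/2}n^{-1/2}$ in the projected samples, over an explicit range of $h$ (Corollary 1).
3. **Matching constructions.** For a positive $C^2$ density on a smooth closed manifold, the Gaussian prior attains $n^{-2/(d+2)}$ when $d\ge3$. A target-dependent coupling attains $k^{-2/d}$ when $d\ge5$ (Theorems 3 and 4).

For $d\ge3$, memorization has error of order $n^{-1/d}$, while the minimax rate for densities with $s$ derivatives is $n^{-(s+1)/(2s+d)}$ (Divol, 2022). One Euler step therefore does beat memorization. With batches of size at most $n^{d/(d+2)}$, however, it cannot exploit more than one derivative.

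### 1.1 Related work

The closest result is due to Lyu et al. (2025). Their inertial diffusion model is Gaussian Euler-1 up to a change of time and scale. They prove a high-probability $W_1$ bound of $\tilde O(n^{-2/(d+4)})$. Theorem 3 improves this exponent, and Theorem 2 shows that no prior improves it further. Their bound needs only a $C^2$ manifold and has constants free of the ambient dimension, which we do not claim for our upper bounds.

The classical analogue of our lower bound is the saturation of density estimators with nonnegative kernels (Devroye & Penrod, 1984). Those estimators are linear in the empirical measure, so their variance can be computed directly. Euler-1 is nonlinear, and we assume no regularity of its kernel.

Minibatch couplings were introduced to flow matching by Pooladian et al. (2023) and Tong et al. (2023). Boïté et al. (2026) study how the expected batch plan converges as the batch grows, and Zhang et al. (2025) experiment with very large batches. We know of no earlier statistical lower bound that covers all coupling rules.

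We borrow several ideas. The gap between the law of a posterior mean and the law of the signal is central to distortion–perception theory (Freirich et al., 2021). Correlating an output with individual sample points is the fingerprinting method (Bun et al., 2014). The counting in Lemma 3 is in the style of Clarkson & Shor (1989) and Gärtner & Welzl (2001). Theorem 4 is assembled from known tools: barycentric transport duality (Gozlan et al., 2017) and the entropy of convex functions (Bronshtein, 1976), applied in charts as in Hundrieser et al. (2024).

## 2 One-step generators and batch schemes

### 2.1 Background: the Euler-1 generator

Let $y_1,\dots,y_n$ be independent samples from a target $\mu$ on $\mathbb R^D$, with empirical measure $\mathbb P_n$. Given the training set, couple a prior sample $Z$ with $Y\sim\mathbb P_n$, and put $X_t=(1-t)Z+tY$. The EVF is the flow matching field (Lipman et al., 2023) of this coupling, $v(t,x)=\mathbb E[Y-Z\mid X_t=x]$. Euler-1 draws $X_t$ from its exact law and returns
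$$X_t+(1-t)\,v(t,X_t)=\mathbb E[Y\mid X_t].\tag{1}$$
These expectations are conditional on the training set.

In a *minibatch coupling of size $k$*, one draws $k$ prior samples and $k$ training points, with or without replacement. One computes a doubly stochastic matrix $\Pi$ from them, and selects prior sample $j$ and training point $l$ with probability $\Pi_{jl}/k$. The independent coupling is the case $k=1$.

### 2.2 A model that contains every prior and coupling

Our lower bounds use only the fact that (1) is a conditional mean.

**Definition 1.** Let $1\le k\le n$. A *$k$-batch scheme* is a Markov kernel $K$ from $(\mathbb R^D)^k$ to a Polish space. It is fixed before the data are drawn, but may depend on $\mu$ and $n$. Draw a uniform tuple $I=(i_1,\dots,i_k)$ of distinct indices, and set
$$Y=y_{i_1},\qquad X\sim K(\cdot\mid y_{i_1},\dots,y_{i_k}),\qquad \hat Y=\mathbb E[Y\mid X,y_1,\dots,y_n].$$
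The *generated law* $\nu$ is the law of $\hat Y$ given the training set. The *averaging scale* is $\delta=(\mathbb E|Y-\hat Y|^2)^{1/2}$, where the expectation also runs over the training set.

**Proposition 1.** *For any prior, any $t\in[0,1)$ and any minibatch coupling of size $k\le n$, the generator (1) is a $k$-batch scheme.*

Appendix A gives the proof. Definition 1 also covers a final posterior-mean step after masking, blurring or any other corruption.

### 2.3 Assumptions

Throughout, the support $\mathcal M$ of $\mu$ lies in the closed unit ball, and $\pi$ is a measurable nearest-point map onto $\mathcal M$. We write $\mu(f)=\int f\,d\mu$.

**Assumption 1 (Regular target).** For some $d>0$ and $A\ge1$, we have $A^{-1}r^d\le\mu(B(u,r))\le Ar^d$ for all $u\in\mathcal M$ and $0<r\le1$.

**Assumption 2 (Smooth target).** $\mathcal M$ is a compact $d$-dimensional $C^\infty$ submanifold without boundary, and $\mu$ has a positive $C^2$ density on it.

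Assumption 2 implies Assumption 1. In the lower bounds, the positive constants $c,C$ depend only on $d$ and $A$. In the upper bounds, they may depend on $\mu$, $D$ and the prior. They never depend on $n$, $k$ or $t$.

## 3 The limit of one-step discretization bias

### 3.1 Sampling noise survives above the averaging scale

A ball of radius $L$ holds about $nL^d$ training points, with relative fluctuation $(nL^d)^{-1/2}$. Correcting such fluctuations in every ball costs about $L(nL^d)^{-1/2}$ in $W_1$. A generator that moves points by $\delta\ll L$ may have ample transport budget for this, because $\delta$ can far exceed $L(nL^d)^{-1/2}$. Our main technical result says that it still cannot make the correction, as long as a typical batch misses the ball.

**Theorem 1 (Persistence of noise).** *Under Assumption 1 there are $c,C>0$ with the following property. For every $k$-batch scheme and every $L$ such that*
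$$C\max\{\delta,n^{-1/d}\}\le L\le c\,k^{-1/d},$$
*we have*
$$\mathbb E\,W_1(\nu,\mu)\ge c\,L^{1-d/2}n^{-1/2}.$$

The proof occupies Appendices B and C. It tests $\nu$ against the tent function of each ball. For $k=1$, adding a training point inside a ball can never lower the unnormalized generated mass under that tent, whatever the kernel. This monotonicity forces the output to follow the random counts. For $k>1$ monotonicity fails, since a point can steer the pairing of distant members of its batch. We show that the total effect of these failures is $O(\sqrt{\delta/L})$.

### 3.2 The barrier

To escape Theorem 1, a scheme must average over a larger scale. Averaging removes exactly $\delta^2$ from the expected second moment, and $W_1$ detects this loss. Balancing the two costs gives the barrier.

**Theorem 2 (Barrier).** *Under Assumption 1, every $k$-batch scheme with $1\le k\le n$ satisfies*
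$$\mathbb E\,W_1(\nu,\mu)\ge c\,\min\{n^{-2/(d+2)},\,k^{-2/d}\}.$$

No worst case over targets is taken. The bound holds, for example, for the uniform law on a known sphere.

### 3.3 Projection versus diversity

The source paper measures fidelity by the distance from $\hat Y$ to $\mathcal M$, and diversity through the law of $\pi(\hat Y)$. On spherical data these two quantities constrain each other.

**Corollary 1 (Trade-off).** *Suppose Assumption 1 holds and $\mathcal M$ lies in the unit sphere. There are $c,c_1>0$ such that, whenever $n^{-1/d}\le h\le c_1\min\{n^{-1/(d+2)},k^{-1/d}\}$, every $k$-batch scheme satisfies*
$$\mathbb E\,\mathrm{dist}(\hat Y,\mathcal M)\le h^2\quad\Longrightarrow\quad \mathbb E\,W_1(\pi_\#\nu,\mu)\ge c\,h^{1-d/2}n^{-1/2}.$$

At $h=n^{-1/d}$ the right side is the memorization rate. Theorem 2 and Corollary 1 are proved in Appendix D.

## 4 Generators that reach the limit

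### 4.1 The Gaussian prior

**Theorem 3 (Independent coupling).** *Suppose Assumption 2 holds with $d\ge3$. Let the prior be standard Gaussian, or have a radial, compactly supported $C^\infty$ density. Use the independent coupling, and let $h=(1-t)/t\in(0,1]$. Then Euler-1 satisfies*
$$\mathbb E\,\mathrm{dist}(\hat Y,\mathcal M)\le Ch^2,\qquad \mathbb E\,W_1(\nu,\mu)\le C\big(h^2+h^{1-d/2}n^{-1/2}\big).$$

The proof is in Appendix E. The choice $h=n^{-1/(d+2)}$ gives the rate $n^{-2/(d+2)}$. By the triangle inequality, smaller values of $h$ attain the trade-off of Corollary 1 up to constants.

### 4.2 Large batches

The second term in Theorem 2 cannot be removed.

**Theorem 4 (Large batches).** *Suppose Assumption 2 holds with $d\ge5$, and let the prior have a density. For each $k\le n$ there is a minibatch coupling of size $k$, depending on $\mu$, for which Euler-1 from $t=0$ satisfies $\mathbb E\,W_1(\nu,\mu)\le Ck^{-2/d}$.*

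Appendix F gives the construction. Since it uses $\mu$, its role is to show that Theorem 2 is sharp for the class of schemes it covers. A 1-batch scheme is also a $k$-batch scheme, so Theorems 2–4 combine as follows.

**Corollary 2 (Optimal rate).** *Under Assumption 2, the infimum over $k$-batch schemes satisfies*
$$\inf\,\mathbb E\,W_1(\nu,\mu)\asymp\begin{cases}n^{-2/(d+2)}, & d\ge3,\ \ 1\le k\le n^{d/(d+2)},\\[2pt] k^{-2/d}, & d\ge5,\ \ n^{d/(d+2)}\le k\le n.\end{cases}$$

## 5 Conclusion

For smooth targets of dimension $d\ge3$, one Euler step improves the memorization rate $n^{-1/d}$ to $n^{-2/(d+2)}$. No redesign of the prior gains more than a constant factor. Neither does any minibatch coupling with $k\le n^{d/(d+2)}$.

Three cases remain outside these results. We do not determine the optimal rate for $d\le2$, or for large batches when $d\in\{3,4\}$. A scheme tuned on the whole training set is covered only as the case $k=n$, where the bound is $cn^{-2/d}$. Finally, the outputs of multi-step and higher-order solvers need not have the form in Definition 1, so our lower bounds do not apply to them.

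## A Proof of Proposition 1

The columns of $\Pi$ sum to one, so the selected position $l$ is uniform and independent of the batch. Swap positions $1$ and $l$. The reordered batch has the original law and is independent of $l$. Given its entries, one can resample $l$, undo the swap, and draw the prior samples and the row $j$. This produces $X_t$ without consulting any other training point, and so defines $K$.

A batch drawn with replacement can be simulated from a tuple of distinct indices. Draw its pattern of coincidences independently, and label the classes $i_1,i_2,\dots$ in order of first appearance. This step can be absorbed into $K$. ∎

## B Proof of Theorem 1 (Persistence of noise)

**Balls and tents.** Let $\{u_a\}$ be a maximal $2L$-separated subset of $\mathcal M$. The open balls $B_a=B(u_a,L)$ are disjoint. Put $p_a=\mu(B_a)$ and $\tau=\delta/L$. By choosing the constants in the theorem, we may assume that $L\le1$, $k\le n/2$ and $np_a\ge1$. We may also assume that $\tau$ and $k\max_ap_a$ are as small as we need.

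Until the last paragraph of this appendix, and throughout Appendix C, **lengths are measured in units of $L$**. Define
$$\psi_a(y)=(1-|y-u_a|)_+,\qquad g_a(y)=(|y-u_a|-1)_+.$$
By Assumption 1, any ball of radius $r\ge1$ contains at most $Cr^d$ centres. By maximality there are at least $A^{-1}(2L)^{-d}$ centres, and each has $\mu(\psi_a)\ge(L/2)^d/(2A)$. Together with disjointness, this gives
$$\sum_a\mu(\psi_a)\ge c_0:=\frac1{2\cdot4^dA^2},\qquad \sum_a|\psi_a(y)-\psi_a(y')|\le2|y-y'|.\tag{2}$$

**Weights.** Write $(n)_k=n(n-1)\cdots(n-k+1)$. Given the data, let $\lambda$ be a measure dominating all the $K(\cdot\mid y_I)$, and let $w_I(x)$ be the density of $K(\cdot\mid y_I)/(n)_k$. For an index set $J$, define
$$S[g](J)=\sum_{I\subset J}w_I\,g(y_{i_1}),\qquad S(J)=S[1](J),\qquad m(J)=\frac{S[y](J)}{S(J)},$$
with $0/0=0$.

A *statistic* $Q(J)$ is a measurable function of $(y_j)_{j\in J}$ and $(w_I)_{I\subset J}$ that is invariant under relabelling and homogeneous of degree one in the weights. By homogeneity, $\int Q(J)\,d\lambda$ does not depend on the choice of $\lambda$. It is therefore a function of $(y_j)_{j\in J}$ alone. We abbreviate
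$$Q=Q([n]),\quad Q^{(i)}=Q([n]\setminus i),\quad \partial_iQ=Q-Q^{(i)},\quad m=m([n]),\quad \langle\,\cdot\,\rangle=\mathbb E\!\int\cdot\;d\lambda.$$
We use the statistics
$$\Phi_a(J)=S(J)\,\psi_a(m(J)),\qquad P_a=S[\psi_a],\qquad V_a=S[g_a].$$
By Bayes' rule, $\hat Y=m(X)$. Hence
$$\int\Phi_a\,d\lambda=\nu(\psi_a),\quad \int P_a\,d\lambda=\mathbb P_n(\psi_a),\quad \langle S[|y-m|^2]\rangle=\tau^2,\quad \langle S[|y-m|]\rangle\le\tau.\tag{3}$$

**Lemma 1 (Removing one point).** *The following hold pointwise.*

(a) $\partial_i\Phi_a\ge\min(\Phi_a,\partial_iP_a)-\min(\Phi_a^{(i)},\partial_iV_a)$.

(b) $\sum_a\sum_i(\partial_i\Phi_a)_+\le k\,S[2+|y-m|]$.

(c) $\min(\Phi_a^{(i)},V_a)\le S[|y-m|]$.

*Proof.* We have $\Phi_a=\phi_+$, where $\phi(J)=S(J)-|S[y-u_a](J)|$. The triangle inequality gives
$$\sum_{I\ni i}w_I\,(1-|y_{i_1}-u_a|)\;\le\;\partial_i\phi\;\le\;\sum_{I\ni i}w_I\,(1+|y_{i_1}-u_a|).$$
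The left side equals $\partial_iP_a-\partial_iV_a$.

(a) If $\Phi_a^{(i)}\le\partial_iV_a$, the claim follows from $\partial_i\Phi_a=\Phi_a-\Phi_a^{(i)}$. Otherwise $\Phi_a^{(i)}=\phi^{(i)}>0$, so $\partial_i\Phi_a\ge\partial_i\phi\ge\partial_iP_a-\partial_iV_a$.

(b) If $\partial_i\Phi_a>0$, then $\Phi_a>0$ and $m\in B_a$, which holds for at most one $a$. For that $a$, we have $\partial_i\Phi_a\le\partial_i\phi\le\sum_{I\ni i}w_I(2+|y_{i_1}-m|)$. Summing over $i$ counts each tuple $k$ times.

(c) If $m\in B_a$, then $g_a(y)\le|y-m|$, which bounds $V_a$. If $m\notin B_a$, then $|S[y-u_a]^{(i)}|\ge S^{(i)}-S[|y-m|]$, which bounds $\Phi_a^{(i)}$. ∎

The subtracted term in (a) measures the failure of monotonicity. It vanishes when $k=1$ and $y_i\in B_a$. For general $k$, Appendix C proves the following bound.

**Lemma 2 (Approximate monotonicity).** *If $k\le n/2$, $k\max_ap_a\le1$ and $\tau\le1$, then*
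$$\mathcal L:=\Big\langle\sum_a\sum_{i:\,y_i\in B_a}\min(\Phi_a^{(i)},\partial_iV_a)\Big\rangle\le C\sqrt\tau.$$

**Proof of Theorem 1.** Let $N_a$ be the number of training points in $B_a$, and let $N_a^{(i)}$ be the same count without $y_i$. Put $\sigma_a=\sqrt{np_a}\ge1$, and define
$$\theta_a(s)=\Big(1-\frac{|s-np_a|}{4\sigma_a}\Big)_+,\qquad T_a=\sum_i\theta_a(N_a^{(i)})\,\big(\mathbf 1\{y_i\in B_a\}-p_a\big).$$
Since $\mathbb E|N_a^{(i)}-np_a|\le2\sigma_a$, we have $\mathbb E\,\theta_a(N_a^{(i)})\ge1/2$. Independence gives $\mathbb ET_a=0$. Collecting terms,
$$T_a=(N_a-np_a)\,\theta_a(N_a-1)+p_a(n-N_a)\big(\theta_a(N_a-1)-\theta_a(N_a)\big).$$
Hence $|T_a|\le(4\sigma_a+1)+\sigma_a/4\le6\sigma_a$.

Neither $N_a^{(i)}$ nor $\int\Phi_a^{(i)}d\lambda$ depends on $y_i$. We may therefore subtract $\Phi_a^{(i)}$ in the $i$-th term of $\mathbb E[T_a\nu(\psi_a)]$, which gives
$$\mathbb E[T_a\,\nu(\psi_a)]=\Big\langle\theta_a(N_a-1)\sum_{i:\,y_i\in B_a}\partial_i\Phi_a\Big\rangle-p_a\sum_i\big\langle\theta_a(N_a^{(i)})\,\partial_i\Phi_a\big\rangle.\tag{4}$$

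Every tuple contributing to $P_a$ has $y_{i_1}\in B_a$, so $\sum_{i:\,y_i\in B_a}\partial_iP_a\ge P_a$. It follows that
$$\sum_{i:\,y_i\in B_a}\min(\Phi_a,\partial_iP_a)\ge\min(\Phi_a,P_a)\ge P_a-|P_a-\Phi_a|.$$
By (2) and (3), $\sum_a\langle|P_a-\Phi_a|\rangle\le2\tau$. Also,
$$\langle\theta_a(N_a-1)P_a\rangle=\mathbb E\big[\theta_a(N_a^{(1)})\,\psi_a(y_1)\big]\ge\tfrac12\mu(\psi_a).$$
Sum (4) over $a$. Apply Lemma 1(a) and Lemma 2 to its first term, and Lemma 1(b) to its second. This yields
$$\sum_a\mathbb E[T_a\,\nu(\psi_a)]\ge\frac{c_0}2-2\tau-C\sqrt\tau-(2+\tau)\,k\max_ap_a\ge\frac{c_0}4.$$

Now return to the original units. By (2), the random function $f=\sum_aT_a\psi_a$ has Lipschitz constant at most $12\sqrt{AnL^d}/L$. It satisfies $\mathbb E\,\mu(f)=0$ and $\mathbb E\,\nu(f)\ge c_0/4$. Therefore
$$\mathbb E\,W_1(\nu,\mu)\ge\frac{c_0\,L}{48\sqrt{AnL^d}}.\qquad∎$$

## C Proof of Lemma 2 (Approximate monotonicity)

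A batch has few points in any one ball. We first use this to bound the total influence of the points in that ball.

Fix $a$, an integer $q\ge2$ and a bounded function $g\ge0$, and let $V=S[g]$. For $j\notin J$, put
$$\gamma(J,j)=\mathbf 1\{y_j\in B_a\}\,\frac{V(J\cup j)-V(J)}{V(J\cup j)^{1-1/q}},\qquad \gamma_i=\gamma([n]\setminus i,\,i).$$
Let $N_I$ be the number of $i\in I$ with $y_i\in B_a$, and set $\mathcal N=\mathbb E\big[g(y_1)\,N_{(1,\dots,k)}^q\big]$.

**Lemma 3 (Influence bound).** *If $k\le n/2$, every statistic $Q\ge0$ satisfies*
$$\Big\langle\sum_iQ^{1-1/q}\gamma_i\Big\rangle\le\langle Q\rangle^{1-1/q}\mathcal N^{1/q},\qquad \Big\langle\sum_i(Q^{(i)})^{1-1/q}\gamma_i\Big\rangle\le2q^2\,\langle Q^{(n)}\rangle^{1-1/q}\mathcal N^{1/q}.$$

*Proof.* Let $U(J)=\sum_{I\subset J}w_I\,g(y_{i_1})N_I^q$. For any index set $J$, Hölder's inequality gives
$$\sum_{j\in J}\gamma(J\setminus j,j)=V(J)^{1/q-1}\sum_{I\subset J}w_I\,g(y_{i_1})N_I\le U(J)^{1/q}.\tag{5}$$
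Since $\langle U\rangle=\mathcal N$, a second use of Hölder's inequality proves the first claim.

For the second claim, extend the sample by independent points to the index set $\Omega=[n-1+q]$, keeping the normalization $(n)_k$ in the weights. Let $J=[n-1]$. By symmetry, the left side equals $n\langle Q(J)^{1-1/q}\gamma(J,n)\rangle$.

Choose $\lambda=\lambda_J+\lambda^\perp$, where $\lambda_J=\sum_{I\subset J}K(\cdot\mid y_I)$ and $\lambda^\perp$ is singular to $\lambda_J$. Then $Q(J)=0$ almost everywhere for $\lambda^\perp$. On the $\lambda_J$ part, take $w_I(x)$ jointly measurable in $(y_J,y_I,x)$, which is possible on a Polish space. For fixed $y_J$ and $x$, the $q$ variables $\gamma(J,j)$ with $j\in\Omega\setminus J$ are then independent and identically distributed. The $q$-th power of their mean is thus the mean of their product. Averaging over $y_n$ first and applying Hölder's inequality gives
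$$\big\langle Q(J)^{1-1/q}\gamma(J,n)\big\rangle\le\langle Q(J)\rangle^{1-1/q}\Big\langle\prod_{j\in\Omega\setminus J}\gamma(J,j)\Big\rangle^{1/q}.\tag{6}$$
The product is homogeneous of degree one in the weights, so the last bracket does not depend on the choice of $\lambda$.

We claim that, pointwise,
$$\sum_{F\subset\Omega,\ |F|=q}\ \prod_{j\in F}\gamma(\Omega\setminus F,j)\le q!\,U(\Omega).\tag{7}$$
Only sets $F$ whose points all lie in $B_a$ contribute. Order such a set greedily. Start from $\Omega_1=\Omega$, let $j_l$ maximize $\gamma(\Omega_l\setminus j,j)$ over $j\in F\cap\Omega_l$, and put $\Omega_{l+1}=\Omega_l\setminus j_l$. Let $v=V(\Omega\setminus F)$. The function $s\mapsto(s-v)s^{1/q-1}$ is nondecreasing for $s\ge v$, and $(\Omega\setminus F)\cup j_l\subset\Omega_l$. Hence
$$\gamma(\Omega\setminus F,j_l)\le\frac{V(\Omega_l)-v}{V(\Omega_l)^{1-1/q}}\le\sum_{j\in F\cap\Omega_l}\gamma(\Omega_l\setminus j,j)\le(q-l+1)\,\gamma(\Omega_l\setminus j_l,j_l).$$
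The middle step holds because every tuple counted in $V(\Omega_l)-v$ meets $F\cap\Omega_l$. Multiply these bounds over $l$. Distinct sets $F$ give distinct sequences $(j_1,\dots,j_q)$. Summing over all sequences, last index first, and using (5) each time proves (7).

By exchangeability, all $\binom{n-1+q}{q}\ge n^q/q!$ terms in (7) have the same bracket. Since $k\le n/2$,
$$\langle U(\Omega)\rangle=\mathcal N\prod_{s=1}^{q-1}\frac{n+s}{n+s-k}\le2^q\mathcal N.$$
The last bracket in (6) is therefore at most $(q!)^22^qn^{-q}\mathcal N$. This proves the second claim. ∎

**Proof of Lemma 2.** Split $g_a=\sum_Rg_{a,R}$ over $R=1,2,4,\dots$, where $g_{a,1}=g_a\mathbf 1\{g_a\le1\}$ and $g_{a,R}=g_a\mathbf 1\{R/2<g_a\le R\}$ for $R\ge2$. Let $V_{a,R}=S[g_{a,R}]$. Then $\mathcal L\le\sum_R\mathcal L_R$, where $\mathcal L_R$ has $V_{a,R}$ in place of $V_a$. Fix $R$, and set
$$\epsilon=\frac1{(d+1)^2+1},\qquad b=R^\epsilon,\qquad r=4b^{d+1},\qquad q=\Big\lceil\frac{4(d+1)}\epsilon\Big\rceil.$$
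Write $\gamma_{a,i}$ and $\mathcal N_a$ for the quantities of Lemma 3 with $g=g_{a,R}$. Define the statistics
$$G_a=\big(V_{a,R}+V_a/b\big)\mathbf 1\{\Phi_a>0\},\qquad H_a=\min\big(S[\mathbf 1\{g_a\le b\}],\;V_{a,R},\;S[|y-m|]\big).$$

*Step 1: a pointwise bound.* We claim that for $y_i\in B_a$,
$$\min(\Phi_a^{(i)},\partial_iV_{a,R})\le\big(H_a^{1-1/q}+(G_a^{(i)})^{1-1/q}\big)\,\gamma_{a,i}.\tag{8}$$
Assume the left side is positive. Write $V=V_{a,R}$, $e=\partial_iV$ and $z=\min(\Phi_a^{(i)}+V^{(i)},V)$. If $e\le\Phi_a^{(i)}$, then $z=V$. Otherwise
$$\frac{ze}V=\frac{(\Phi_a^{(i)}+V^{(i)})\,e}{e+V^{(i)}}\ge\Phi_a^{(i)}.$$
In both cases $\min(\Phi_a^{(i)},e)\le ze/V\le z^{1-1/q}\gamma_{a,i}$, where the last step uses $z\le V$.

Next, $\Phi_a^{(i)}\le S^{(i)}\le S[\mathbf 1\{g_a\le b\}]+V_a^{(i)}/b$. Combined with Lemma 1(c), this gives $\min(\Phi_a^{(i)},V)\le H_a+V_a^{(i)}/b$. Thus
$$z\le V^{(i)}+\min(\Phi_a^{(i)},V)\le H_a+G_a^{(i)},$$
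and (8) follows.

*Step 2: the size of $G$.* Let $J=[n-1]$. A weighted mean minimizes weighted squared error, so $S[|y-m(J)|^2](J)\le S[|y-m|^2]$. By (3) and Cauchy–Schwarz,
$$\langle S[|y-m(J)|^2](J)\rangle\le\tau^2,\qquad \langle S[|y-m(J)|](J)\rangle\le\tau.$$
At most one $a$ has $\Phi_a(J)>0$. For that $a$ we have $g_a(y)\le|y-m(J)|$, and also $g_{a,R}(y)\le2|y-m(J)|^2/R$ when $R\ge2$. Hence
$$\sum_a\langle G_a^{(n)}\rangle\le2\tau/R+\tau/b\le3\tau/b.$$

*Step 3: the size of $H$.* Call $a$ *near* if $|u_a-m|\le r$, and *far* otherwise.

If $a$ is far and $g_a(y)\le b$, then $|y-u_a|\le2b\le r/2$, so $|y-m|\ge r/2$. Each $y$ has at most $Cb^d$ such indices $a$. By Markov's inequality, far indices contribute at most $Cb^d\tau/r\le C\tau/b$ to $\sum_a\langle H_a\rangle$.

There are at most $Cr^d$ near indices. If $R<4r$, use $H_a\le S[|y-m|]$. If $R\ge4r$, then $g_{a,R}(y)>0$ forces $|y-m|\ge R/4$, so $H_a\le V_{a,R}\le16\,S[|y-m|^2]/R$. In either case near indices contribute at most $Cr^{d+1}\tau/R\le C\tau/b$. Altogether, $\sum_a\langle H_a\rangle\le C\tau/b$.

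*Step 4: summation.* The count $N_{(1,\dots,k)}$ is at most one plus a binomial variable that has mean at most one and is independent of $y_1$. Also $\sum_ag_{a,R}\le CR^{d+1}$ everywhere. Hence $\sum_a\mathcal N_a\le CR^{d+1}$. By (8), Lemma 3 and Hölder's inequality over $a$,
$$\mathcal L_R\le C\,(\tau R^{-\epsilon})^{1-1/q}R^{(d+1)/q}\le C\sqrt\tau\,R^{-\epsilon/4}.$$
Summing over dyadic $R$ completes the proof. ∎

## D Proofs of Theorem 2 (Barrier) and Corollary 1 (Trade-off)

**Proof of Theorem 2.** Let $\varepsilon=\mathbb E\,W_1(\nu,\mu)\le2$. Unconditionally, $Y\sim\mu$. The function $|\cdot|^2$ is 2-Lipschitz on the unit ball, which supports both $\mu$ and $\nu$. Since $\hat Y$ is a conditional mean,
$$\delta^2=\mathbb E|Y|^2-\mathbb E|\hat Y|^2\le2\varepsilon.$$

Let $f$ be the distance to the training set. The balls of radius $(2An)^{-1/d}$ around the training points have total mass at most $1/2$, so $\mu(f)\ge\frac12(2An)^{-1/d}$. Also $\mathbb E\,\nu(f)\le\delta$. Hence
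$$\tfrac12(2An)^{-1/d}\le\varepsilon+\delta\le2\sqrt{2\varepsilon}.$$

These two bounds show that $L=C'\sqrt\varepsilon$ meets the lower constraint of Theorem 1 for a suitable constant $C'$. If it violates the upper constraint, then $\varepsilon\ge ck^{-2/d}$. Otherwise Theorem 1 gives $\varepsilon\ge c\,\varepsilon^{1/2-d/4}n^{-1/2}$, and so $\varepsilon\ge cn^{-2/(d+2)}$. ∎

**Proof of Corollary 1.** Since $\mathcal M$ lies in the unit sphere,
$$\delta^2=\mathbb E(1-|\hat Y|^2)\le2\,\mathbb E\,\mathrm{dist}(\hat Y,\mathcal M)\le2h^2.$$
For small $c_1$, Theorem 1 applies with $L=2Ch$. It gives $\mathbb E\,W_1(\nu,\mu)\ge c'h^{1-d/2}n^{-1/2}$, with $c'$ independent of $c_1$. On the other hand,
$$\mathbb E\,W_1(\nu,\pi_\#\nu)\le h^2\le c_1^{1+d/2}\,h^{1-d/2}n^{-1/2}.$$
Decrease $c_1$ until $c_1^{1+d/2}\le c'/2$, and apply the triangle inequality. ∎

## E Proof of Theorem 3 (Independent coupling)

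Observing $X_t$ is equivalent to observing $X=Y+hZ$. Let $f_Z$ be the prior density, and put $\kappa(x,y)=h^{-D}f_Z((x-y)/h)$. Let $p$ and $m$ denote the density of $X$ and the posterior mean of $Y$ when $Y\sim\mu$. Let $p_n$ and $m_n$ be their counterparts when $Y\sim\mathbb P_n$. Thus $\nu=(m_n)_\#p_n$.

**Fidelity.** This step follows the source paper's projection argument. Let $u=\pi(\hat Y)$, so that $\hat Y-u$ is normal to $\mathcal M$ at $u$. For $y\in\mathcal M$, the normal part of $y-u$ has length at most $C|y-u|^2\le4C|y-\hat Y|^2$. Averaging over the posterior gives
$$\mathbb E|\hat Y-u|\le C\delta^2\le C\,\mathbb E|Y-X|^2\le Ch^2.$$

**Fluctuation.** Let $\eta(x)$ be a nearest point to $x$ in an $h$-net of $\mathcal M$ with at most $Ch^{-d}$ points. For 1-Lipschitz $f$,
$$\nu(f)-\int p\,f(m)=\int p_n\,\big(f(m_n)-f(m)\big)+\int(p_n-p)\big(f(m)-f(\eta)\big)+\int(p_n-p)f(\eta).$$
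Hence
$$W_1(\nu,m_\#p)\le\int p_n|m_n-m|+\int|p_n-p|\,|m-\eta|+W_1(\eta_\#p_n,\eta_\#p).\tag{9}$$

Put $\kappa^*(x)=\sup_{y\in\mathcal M}\kappa(x,y)$. Covering $\mathcal M$ by the balls of the net gives $\int\kappa^*\le Ch^{-d}$. For any vector-valued $\zeta(x,y)$, a variance bound followed by Cauchy–Schwarz gives
$$\mathbb E\int\Big|\int\kappa\,\zeta\,d(\mathbb P_n-\mu)\Big|\,dx\le\frac1{\sqrt n}\int\Big(\kappa^*\!\int\kappa\,|\zeta|^2d\mu\Big)^{1/2}dx\le\frac{C\,(\mathbb E|\zeta(X,Y)|^2)^{1/2}}{\sqrt{nh^d}}.$$
The choices $\zeta=y-m(x)$ and $\zeta=m(x)-\eta(x)$ give the first two terms of (9). Both have $\mathbb E|\zeta|^2\le Ch^2$, because $\mathbb E|Y-m(X)|^2\le\mathbb E|Y-X|^2$ and $|X-\eta(X)|\le|X-Y|+h$.

For the third term, $\eta_\#p_n$ is the conditional mean, given the data, of the empirical measure of the independent points $\eta(y_i+hZ_i)$. By convexity it suffices to bound the error of that empirical measure. Take nets at scales $2^jh$, of sizes at most $C(2^jh)^{-d}$, ending with a single point. Map each net to the next by nearest points. At level $j$, the two image measures differ in $\ell^1$ by at most $C(2^jh)^{-d/2}n^{-1/2}$ in expectation, and the next map moves points by at most $2^{j+1}h$. Telescoping a Lipschitz function along these maps bounds the expected third term by
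$$Cn^{-1/2}\sum_{j\ge0}(2^jh)^{1-d/2}\le Ch^{1-d/2}n^{-1/2},$$
since $d\ge3$.

**Bias.** It remains to show that $W_1(m_\#p,\mu)\le Ch^2$. For $u\in\mathcal M$, split $\omega\in\mathbb R^D$ into its tangent part $\omega^\top$ and normal part $\omega^\perp$. For small $r_0$, the map
$$(u,\omega)\mapsto(x,y)=\big(u+\omega^\perp,\ \exp_u(-\omega^\top)\big),\qquad|\omega|<r_0,$$
is a diffeomorphism onto a neighbourhood of the diagonal in $\mathbb R^D\times\mathcal M$, and $u=\pi(x)$. The difference $e(u,\omega)=x-y$ is smooth and equals $\omega+O(|\omega|^2)$, so we may assume $|e|\ge|\omega|/2$. Moreover $dx\,\mu(dy)=\mathcal J(u,\omega)\,d\omega\,\mu(du)$, where $\mathcal J$ is $C^2$ and $\mathcal J(u,0)=1$.

Let $\chi(\omega)\in[0,1]$ be a smooth cutoff, supported in $|\omega|<r_0$ and equal to one near $0$. Multiplying the joint law of $(X,Y)$ by $\chi$ discards mass at most $\Pr(h|Z|\ge c)\le Ch^2$. In the variables $u$ and $\xi=\omega/h$, the retained part has density
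$$\Gamma_h(u,\xi)=f_Z\big(e(u,h\xi)/h\big)\,\chi(h\xi)\,\mathcal J(u,h\xi)$$
with respect to $d\xi\,\mu(du)$.

This formula extends to a $C^2$ function of $h\in[-1,1]$, with $\Gamma_0=f_Z(\xi)$ and $\Gamma_{-h}(u,-\xi)=\Gamma_h(u,\xi)$. The derivatives of $f_Z$ decay faster than any power, and $|e(u,h\xi)/h|\ge|\xi|/2$. Therefore
$$|\partial_h^j\Gamma_h(u,\xi)|\le C(1+|\xi|)^{-D-3},\qquad j=0,1,2.$$

It follows that $\int\Gamma_h\,d\xi$ is an even $C^2$ function of $h$, so it equals $1+O(h^2)$ uniformly in $u$. The law of $\pi(X)$ is thus within $Ch^2$ of $\mu$ in total variation, and hence in $W_1$.

Finally, $y-u=-h\xi^\top+O(h^2|\xi|^2)$, and radial symmetry gives $\int\xi^\top\Gamma_0\,d\xi^\top=0$. Fixing $x$ amounts to fixing $(u,\xi^\perp)$, so
$$\mathbb E|m(X)-\pi(X)|\le Ch^2+h\iint\Big|\int\xi^\top(\Gamma_h-\Gamma_0)\,d\xi^\top\Big|\,d\xi^\perp\,\mu(du)\le Ch^2.$$
The triangle inequality gives $W_1(m_\#p,\mu)\le Ch^2$. ∎

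## F Proof of Theorem 4 (Large batches)

The prior has no atoms, so some measurable map $\mathsf T$ pushes it to $\mu$. Draw prior samples $Z_1,\dots,Z_k$ and put $U_j=\mathsf T(Z_j)$. Draw a batch $y'_1,\dots,y'_k$ without replacement. Among doubly stochastic matrices, let $\Pi$ be the minimizer of least Frobenius norm of
$$\mathcal Q(\Pi)=\frac1k\sum_j\Big|U_j-\sum_l\Pi_{jl}\,y'_l\Big|.$$
At $t=0$, Euler-1 returns $\hat Y=\mathbb E[Y\mid Z]$, and $\mathsf T(Z)\sim\mu$ given the training set. Jensen's inequality gives
$$\mathbb E\,W_1(\nu,\mu)\le\mathbb E|\hat Y-\mathsf T(Z)|\le\mathbb E\min\mathcal Q.$$

By the minimax theorem, there are vectors $\vartheta_j$ of norm at most one such that
$$k\min\mathcal Q=\sum_j\vartheta_j\cdot U_j-\max_\Pi\sum_{j,l}\Pi_{jl}\,\vartheta_j\cdot y'_l.$$
By linear programming duality, the maximum equals $\sum_j\alpha_j+\sum_l\beta_l$ for some numbers with $\alpha_j+\beta_l\ge\vartheta_j\cdot y'_l$. The function $f(y)=\max_j(\vartheta_j\cdot y-\alpha_j)$ is convex and 1-Lipschitz. It satisfies $f(U_j)\ge\vartheta_j\cdot U_j-\alpha_j$ and $f(y'_l)\le\beta_l$. Hence
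$$\min\mathcal Q\le\frac1k\sum_jf(U_j)-\frac1k\sum_lf(y'_l).$$
Each of the two samples consists of $k$ independent draws from $\mu$. Therefore
$$\mathbb E\min\mathcal Q\le2\,\mathbb E\sup_{f\in\mathcal F}|\mathbb P_k(f)-\mu(f)|,$$
where $\mathcal F$ is the class of convex 1-Lipschitz functions with $f(0)=0$.

Cover $\mathcal M$ by finitely many smooth parametrizations $\Psi:[-1,1]^d\to\mathcal M$. Each $f\in\mathcal F$ is a supremum of affine functions with slopes of norm at most one. So $f\circ\Psi+C|\cdot|^2$ is convex, bounded and Lipschitz, uniformly over $f$. Bronshtein (1976) shows that uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional cube have sup-norm metric entropy $O(s^{-d/2})$ at scale $s$. The same bound therefore holds for $\mathcal F$ restricted to $\mathcal M$.

The truncated form of Dudley's entropy bound (von Luxburg & Bousquet, 2004) now gives, for every $s_0\in(0,1]$,
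$$\mathbb E\sup_{f\in\mathcal F}|\mathbb P_k(f)-\mu(f)|\le C\Big(s_0+k^{-1/2}\int_{s_0}^2s^{-d/4}\,ds\Big).$$
For $d\ge5$, the choice $s_0=k^{-2/d}$ makes the right side at most $Ck^{-2/d}$. ∎
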